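# An Approximation Scheme for the Dense Binary Nearest Codeword Problem at Every Arity up to n/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial time approximation scheme for everywhere-dense instances of the Nearest Codeword problem over GF(2) in which the arity $k$, $2\le k\le n/2$, is part of the input. For fixed accuracy and density, and with query access to the equations, it finds a solution with probability $9/10$ in time $n(k\log n)^{O(1)}+O\big(k\binom nk/(1+\mathrm{opt})\big)$. Over GF(4), no polynomial time approximation scheme for unbounded arity exists unless the randomized Exponential Time Hypothesis fails.

## 1 Introduction

In the Nearest Codeword problem of arity $k$, or MIN-E$k$-LIN2, we are given linear equations mod 2 in $n$ variables, each involving exactly $k$ of them. We seek an assignment that violates as few equations as possible, and we denote this minimum by $\mathrm{opt}$. An instance is *$\delta$-dense* if every variable occurs in at least $\delta\binom{n-1}{k-1}$ equations.

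Bazgan, Fernandez de la Vega and Karpinski [BFK02] found a polynomial time approximation scheme (PTAS) for dense instances with $k=3$, and extended it to every fixed $k$ in [BFK03]. The running time is $n^{O(1/\varepsilon^2)}$. Karpinski and Schudy [KS09] reduced it to $O(n^k)+2^{O(1/\varepsilon^2)}$, which is the best published bound known to us. Their scheme handles all *fragile* constraints over a fixed domain, meaning that changing one variable of a satisfied constraint violates it. For the weaker guarantee of additive error $\varepsilon n^k$, Yaroslavtsev [Y14] obtained time $O(n/\varepsilon^2)+2^{O(1/\varepsilon^2)}$.

All these results treat $k$ as a constant, and their hidden constants depend on it. The rows of a generator matrix, however, need not have bounded weight. We remove this restriction. For $0<\varepsilon,\delta\le1$ and every $2\le k\le n/2$, a single algorithm finds a $(1+\varepsilon)$-approximate solution of a $\delta$-dense instance, with probability at least $9/10$, in time

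$$
2^{O(\Lambda^{11}\varepsilon^{-2}\delta^{-10})}\,n\,(k\log n)^{O(1)}
\;+\;2^{O(\delta^{-3})}\,\frac{k\binom nk}{1+\varepsilon^2\,\mathrm{opt}},
\qquad \Lambda=\min\Big\{k,\ \log_2\frac2{\varepsilon\delta}\Big\}.
\tag{1}
$$

Here the algorithm has query access to the equations, and all implied constants are absolute (Theorem 1). We have not optimized the powers of $\Lambda$ and $\delta$. For fixed $\delta$, the bound has three consequences.

* The problem has an efficient PTAS when $k\le n/2$ is part of the input. To our knowledge, no PTAS was known in this generality.
* For fixed $k$, the bound is at most $O(n^k)+2^{O(1/\varepsilon^2)}$, because $ab\le a^3+b^{3/2}$. So it contains the bound of [KS09] for this problem.
* For fixed $\varepsilon$, the time is $n(k\log n)^{O(1)}$ whenever $\mathrm{opt}\ge\binom nk/n$. For $k=3$ this is nearly linear in $n$ instead of cubic. For $k=n^{\Omega(1)}$ it is polylogarithmic in the number of equations.

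The first consequence does not extend to the class treated in [KS09]. Linear equations over GF(4) are fragile, yet under the randomized Exponential Time Hypothesis their dense instances of arity $\Theta(\sqrt n)$ have no PTAS (Theorem 2).

The difficulty with large $k$ is that changing a $1/k$ fraction of the variables can change a constant fraction of the equations. We first use the Goldreich–Levin algorithm [GL89] to get within $O(n/k)$ variables of an optimum. Approximate list decoding of the $k$-XOR code to such a radius, by means of [GL89], is due to Impagliazzo, Jaiswal, Kabanets and Wigderson [IJKW10]. We prove a version that holds up to $k=n/2$ and bounds the wrong values separately from the undefined ones.

Being this close says little about the cost, and the main new step turns it into an approximation guarantee. We assign variables greedily in batches, as in [GGR98]. We arrange the batches in a binary tree and guess only the *differences* of parities between a node and its parent, in the spirit of multilevel Monte Carlo estimation. These differences are rarely nonzero, so the number of guesses is bounded independently of $k$. When the optimum is small we also use two ideas from [BFK02, KS09]: few variables are nearly tied, and a second greedy pass sets all the others correctly.

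Section 2 fixes notation and gives a query lower bound. Section 3 describes the scheme, Section 4 proves it correct, and Section 5 treats GF(4).

## 2 Preliminaries

**The problem.** Let $V$ be the set of $n$ variables, let $2\le k\le n/2$, and put $N=\binom nk$ and $p=k/n$. We write assignments as $x\in\{\pm1\}^V$ and put $x^S=\prod_{v\in S}x_v$.

*Input:* A set of equations $x^S=\pm1$ with $|S|=k$. Both equations on the same $S$ may be present.

*Output:* An assignment violating the smallest number of equations.

Negating all right-hand sides gives the formulation of [BFK02], which minimizes the number of satisfied equations.

**Access.** A query names a $k$-set $S$ and returns the equations on $S$. We work on a unit-cost RAM and charge $O(k)$ for a query. A $\delta$-dense instance has at least $\delta N$ equations. Hence, for fixed $\varepsilon$ and $\delta$, an algorithm with running time (1) also takes polynomial time when the equations are given as a list.

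**Cost and correlation.** Unless stated otherwise, $S$ is a uniformly random $k$-set. Any $j$ given variables all lie in $S$ with probability at most $p^j$, and $\operatorname{Var}|S\cap U|\le p|U|$ for every $U\subseteq V$.

Let $w(S)$ be the number of equations on $S$, and let $f(S)\in\{-1,0,1\}$ be the sum of their right-hand sides. An assignment $x$ violates $(w(S)-f(S)x^S)/2\in\{0,1\}$ of them. Its *cost* $\gamma(x)$, the number of violated equations divided by $N$, is therefore

$$
\gamma(x)=\tfrac12\big(\mathbb E\,w(S)-F(x)\big),\qquad\text{where } F(x)=\mathbb E\,f(S)x^S .
$$

We fix an optimal assignment $x^*$ and write

$$
\gamma^*=\gamma(x^*)=\mathrm{opt}/N,\qquad g(S)=f(S)(x^*)^S,\qquad c(S)=\tfrac12(w(S)-g(S)).
$$

Then $\mathbb E\,c=\mathbb E\,c^2=\gamma^*$ and $g=w-2c\ge-c$. We also put

$$
H_v(x)=\mathbb E\big[f(S)x^{S\setminus\{v\}}\mid v\in S\big].
$$

**Density.** An instance is $\delta$-dense exactly when $\mathbb E[w(S)\mid v\in S]\ge\delta$ for all $v$. In that case $F(x^*)\ge\delta-2\gamma^*$.

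**Estimates.** To *estimate within $\xi$* the mean of a $[-1,1]$-valued random variable, we average $O(\xi^{-2}\log 2M)$ fresh samples. Here $M$ is a bound, fixed in advance, on the number of estimates made by the current procedure. By Hoeffding's inequality [H63], all these estimates are accurate with probability at least $0.99$. We set $\operatorname{sign}0=1$.

**The Goldreich–Levin algorithm** [GL89, KM93]. Given $\eta>0$ and query access to a function $\{\pm1\}^m\to[-1,1]$, one can list $O(\eta^{-2})$ characters in time $(m/\eta)^{O(1)}$. With probability at least $1/2$, the list includes every character whose Fourier coefficient has absolute value at least $\eta/2$.

Before turning to the scheme, we check that a term of order $N/(1+\mathrm{opt})$ is needed in (1), already for fixed $k$.

**Proposition 1** *Fix $k\ge2$, let $n$ be large and let $0\le r\le N/10$. Finding a 2-approximate solution with probability $2/3$ on $\frac13$-dense instances with $\mathrm{opt}=r$ requires $\Omega(N/(1+r))$ queries.*

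**Proof:** Fix a set $W$ of $\lfloor n/2\rfloor$ variables, and call $S$ even or odd according to the parity of $|S\cap W|$. Take the equation $x^S=1$ for every even $S$. This gives density $1/2-o(1)$. Add $x^S=-1$ for $r$ fixed even sets. Finally, choose a random sign $\sigma$ and add *hidden* equations $x^S=\sigma$ on $2r+1$ distinct random odd sets. The optimum is $r$, attained by the assignment equal to $\sigma$ on $W$ and to $1$ elsewhere.

Run the algorithm for $Q$ queries on the instance without the hidden equations. Except with probability $O(Q(1+r)/N)$, this run coincides with the run on the true instance. Its output is independent of $\sigma$, so with probability $1/2$ it violates at least $r+1$ hidden equations, and thus more than $2r$ equations in all. □

## 3 Dense MIN-E$k$-LIN2 has a PTAS uniformly in $k\le n/2$

We use three procedures, each of which outputs a list. Algorithm A gets close to $x^*$. Algorithm B gets much closer when $\gamma^*$ is small. Algorithm C turns an assignment close to $x^*$ into one of nearly optimal cost.

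### 3.1 Algorithm A

For $0\le m\le k$, an *$m$-cube* $P$ is specified by a *core* of $k-m$ variables and by $m$ disjoint pairs of further variables. It consists of the $2^m$ sets formed by the core and one variable from each pair. Its *support* is the set of all $k+m\le n$ variables involved. We identify $P$ with $\{\pm1\}^m$. For any assignment $x$, the function $S\mapsto x^S$ on $P$ is then a character, up to sign.

Let $1\le m\le k-1$. Given a core variable $u$ and a variable $u'$ outside the support, define for every $v\in V$ a variable $\bar v$ and a cube $P_v$:

* If $v$ is outside the support, then $\bar v=u$ and $P_v=\{S-u+v: S\in P\}$.
* If $v$ is in the support, then $\bar v=u'$ and $P_v=\{S-v+u': v\in S\in P\}$.

In both cases, $S\triangle\{v,\bar v\}\in P$ for all $S\in P_v$.

**Algorithm A**$(\eta)$, for $0<\eta\le1/2$. Repeat the following $\lceil200/\eta^2\rceil$ times.

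1. Choose uniformly $m\in\{1,\dots,k-1\}$, an $m$-cube $P$, and $u,u'$ as above.
2. Run the Goldreich–Levin algorithm on the restriction of $f$ to $P$.
3. For each listed character $\chi$ and each $v\in V$, compute an estimate $\hat e_v$, within $\eta/16$, of
$$e_v=\mathbb E_{S\in P_v}\,f(S)\,\chi(S\triangle\{v,\bar v\}).$$
4. For each listed $\chi$ and each pair of signs $\sigma_u,\sigma_{u'}$, output the vector $z$ with $z_v=\sigma_{\bar v}\operatorname{sign}\hat e_v$ if $|\hat e_v|\ge\eta/8$, and $z_v=0$ otherwise.

The list has $O(\eta^{-4})$ members and takes time $(k/\eta)^{O(1)}n\log n$ to compute.

### 3.2 Algorithm B

**Algorithm B.** Let $t$ be a sufficiently large constant multiple of $\lceil\delta^{-2}\log(2/\delta)\rceil$.

1. Run A$(\delta/2)$, and draw independent uniform $(k-1)$-sets $R_1,\dots,R_t$.
2. For each output $z$ of A and each $\sigma\in\{\pm1\}^t$, form an assignment $y$. Put $y_v=z_v$ if $z_v\ne0$, and otherwise
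$$y_v=\operatorname{sign}\sum_{i:\,v\notin R_i}\sigma_if(R_i+v).$$
3. For each such $y$, estimate every $H_v(y)$ within $\delta/8$, and output the vector of signs of these estimates.

The list has $2^{O(\delta^{-3})}$ members and takes time $2^{O(\delta^{-3})}k^{O(1)}n\log n$ to compute.

### 3.3 Algorithm C

The input is an assignment $z$, an integer radius $s\ge1$ and an accuracy $0<\rho\le1/2$. Replacing $f(S)$ by $f(S)z^S$, we may assume that $z$ is the all-ones assignment. We identify an assignment with the set $X$ of variables on which it differs from $z$, so that $F(X)=\mathbb E f(S)(-1)^{|S\cap X|}$. Put

$$
\kappa=ps,\qquad h=\lceil\log_2(1/\rho)\rceil,\qquad L=2^h,\qquad q=\lceil s/L\rceil,
$$
$$
t_0=1,\qquad t_\ell=\lceil\ell^4/\rho^2\rceil\quad(1\le\ell\le h),\qquad
B=2\kappa\sum_{\ell=1}^h\ell\,t_\ell\min\{1,k2^{-\ell}\}.
$$

For $I\subseteq V$ and a $k$-set $R$, let $\pi_I(R)=|R\cap I|/|I|$, with $\pi_\emptyset=0$. Define $\psi_{I,R}\in\mathbb R^I$ by

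$$
\psi_{I,R}(v)=\mathbb E\big[f(S)\mathbf 1_{v\in S}\mid S\setminus I=R\setminus I\big].
$$

This is zero if $\pi_I(R)=0$. Otherwise it equals $\pi_I(R)\,\mathbb E[f(S)\mid S\setminus I=R\setminus I,\ v\in S]$, and the last expectation can be estimated by sampling.

**Algorithm C**$(z,s,\rho)$.

1. Send each variable independently to a uniformly random leaf of a complete binary tree of depth $h$. We use the same letter for a node and for the set of variables sent to the leaves below it. Let $\ell(I)$ be the depth of node $I$.
2. For each node $I$, draw independent uniform $k$-sets $R_{I,i}$, $1\le i\le t_{\ell(I)}$. Compute vectors $\hat\psi_{I,i}$ that estimate $\psi_{I,R_{I,i}}$ within $\pi_I(R_{I,i})\,\rho/(h+1)$ in each coordinate.
3. Enumerate all *guesses*. A guess consists of the following data.
   * A *budget* $b_J\in\{0,q,2q,\dots\}$ for each leaf $J$, with $\sum_Jb_J\le2s$.
   * *Coefficients* $a_{I,i}\in\{0,\pm2\}$ for the non-root nodes, whose *weight* $\sum_{(I,i):\,a_{I,i}\ne0}\ell(I)$ is at most $100B$. The single coefficient of the root is $1$.
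4. For each guess compute the scores
$$\hat\phi(v)=\sum_{I\ni v}\frac1{t_{\ell(I)}}\sum_ia_{I,i}\,\hat\psi_{I,i}(v).$$
In each leaf $J$, choose $X_J\subseteq J$ of minimum total score subject to $|X_J|\le b_J$, breaking ties by a fixed rule. Output $X=\bigcup_JX_J$.

### 3.4 The scheme

We compare candidates by a standard stopping rule (cf. [DKLR00]). Put $\varepsilon'=\varepsilon/7$. A *race* on a list $\mathcal L$ uses a threshold $Q$, a sufficiently large constant multiple of $\lceil\varepsilon^{-2}\log(2|\mathcal L|)\rceil$. It draws uniform $k$-sets one at a time and counts, for each member of $\mathcal L$, the violated equations on the sets drawn. It stops when all counts have reached $Q$, and returns a member that reached $Q$ last.

Let $C_1=2^{21}$ and $C_2=2400$, and put

$$
\gamma_0=2^{-30}\delta^5,\qquad \eta_0=\varepsilon'\gamma_0/50,\qquad K=\min\{k,\ C_1\ln(1/\eta_0)\}.
$$

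1. Run A$(\eta_0)$. For each output $z$, replace its zeros by ones and run C$\big(z,\lfloor K/p\rfloor,\ \varepsilon'\gamma_0/(C_2K(1+K))\big)$.
2. Run B, and call its list $\mathcal L_0$. For each $z\in\mathcal L_0$ and each $s\in\{1,2,4,\dots\}$ with $s\le1/p$, run C$\big(z,s,\ \varepsilon'\delta^2/(256C_2)\big)$.
3. Let $\mathcal L_1$ consist of $\mathcal L_0$, all outputs of C, and one uniformly random assignment. Run a race on $\mathcal L_1$ for at most $\lceil2Q/(p\gamma_0)\rceil$ draws. Let $x'$ be its result, or any member of $\mathcal L_1$ if it has not stopped.
4. Run a race on $\mathcal L_0\cup\{x'\}$ and output its result. If it has not stopped after $N$ draws, compute the costs of these candidates exactly and output the best one.

## 4 Proof of the correctness of the scheme

We begin with a sampling lemma for cubes. For a real function $\varphi$ on $k$-sets, let $\varphi(P)$ be its average over the cube $P$. Let $A_\varphi(m)=\mathbb E\,\varphi(P)^2$, where $P$ is a uniformly random $m$-cube.

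**Lemma 1** *We have $\mathbb E\varphi^2=A_\varphi(0)\ge A_\varphi(1)\ge\dots\ge A_\varphi(k)\ge(\mathbb E\varphi)^2$. For fixed $1\le m\le k-1$, with $P,u,u'$ chosen as in Algorithm A and $v$ uniform in $V$,*

$$
\mathbb E\big(\varphi(P_v)-\varphi(P)\big)^2\le9\big(A_\varphi(m-1)-A_\varphi(m+1)\big).
$$

**Proof:** Split a random $m$-cube $P$ along a random one of its pairs into halves $P',P''$, taken in random order. Each half is a uniformly random $(m-1)$-cube, and $\varphi(P)$ is the mean of $\varphi(P')$ and $\varphi(P'')$. Hence

$$
\mathbb E(\varphi(P')-\varphi(P))^2=\tfrac14\,\mathbb E(\varphi(P')-\varphi(P''))^2=A_\varphi(m-1)-A_\varphi(m).\tag{2}
$$

Together with Jensen's inequality, this proves the first assertion.

For the second, condition on the position of $v$. If $v$ is in the core or outside the support, then $P$ and $P_v$ are distributed as the two halves of a random $(m+1)$-cube. The expectation is then $4(A_\varphi(m)-A_\varphi(m+1))$.

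If $v$ belongs to a pair, let $P'=\{S\in P:v\in S\}$. This is a random half of $P$. Moreover, $P'$ and $P_v$ are the halves of the uniformly random $m$-cube obtained by replacing the partner of $v$ with $u'$. By (2) and the triangle inequality in $L^2$, the expectation is at most $(1+2)^2(A_\varphi(m-1)-A_\varphi(m))$. □

**Lemma 2** *Suppose that $F(x^*)\ge\eta$. With probability at least $0.98$, some output $z$ of A$(\eta)$ has both of the following properties.*

*(i) $p\,|\{v:z_v\ne x^*_v\}|\le C_1\ln(1/\eta)$.*

*(ii) If $\gamma^*\le\eta^3/1024$, then $p\,|\{v:z_v=-x^*_v\}|\le C_1\gamma^*/\eta^4$.*

**Proof:** Consider one round, and write $A=A_g$. By Lemma 1, all values of $A$ lie in $[\eta^2,1]$. The nonnegative numbers $\ln(A(m-1)/A(m+1))$, for $1\le m\le k-1$, thus sum to at most $4\ln(1/\eta)$. At least half of them are at most $\theta=16\ln(1/\eta)/k$. Fix such an $m$.

Let $D$ be the fraction of variables $v$ with $|g(P_v)-g(P)|>|g(P)|/2$. If $\theta\le1$, Lemma 1 gives

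$$
\mathbb E[g(P)^2D]\le36\,(e^\theta-1)A(m+1)\le72\,\theta A(m).
$$

The final bound also holds if $\theta>1$, since $D\le1$. So the event $D>144\theta$ contributes at most $A(m)/2$ to $\mathbb E\,g(P)^2=A(m)$. The event $|g(P)|<\eta/2$ contributes at most $\eta^2/4\le A(m)/4$. Since $|g|\le1$, the event

$$
\mathcal E:\qquad |g(P)|\ge\eta/2\quad\text{and}\quad D\le144\theta
$$

has probability at least $A(m)/4$. Including the choice of $m$, we get $\Pr[\mathcal E]\ge\eta^2/8$.

On $P$, write $(x^*)^S=\sigma\chi(S)$ with a sign $\sigma$ and a character $\chi$. The Fourier coefficient of $f|_P$ at $\chi$ is $\sigma g(P)$. Thus on $\mathcal E$, the character $\chi$ is listed with probability at least $1/2$. For this character, $e_v=\sigma x^*_{\bar v}x^*_v\,g(P_v)$. One of the four choices of signs in step 4 therefore gives

$$
\sigma_{\bar v}e_v=x^*_v\cdot\operatorname{sign}(g(P))\,g(P_v)\qquad\text{for all }v.\tag{3}
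$$

Let $z$ be the corresponding output, and assume that the estimates are accurate. If $v$ is not counted in $D$, then $\operatorname{sign}(g(P))g(P_v)\ge\eta/4$, and so $z_v=x^*_v$. Since $pnD=kD\le2304\ln(1/\eta)$, property (i) follows.

Now suppose that $\gamma^*\le\eta^3/1024$. Apply Lemma 1 to $c$ and average over $m$:

$$
\mathbb E(c(P_v)-c(P))^2\le18\gamma^*/(k-1)\le36\gamma^*/k .
$$

Let $D'$ be the fraction of $v$ with $|c(P_v)-c(P)|\ge\eta/32$. Then $\mathbb E[kD']\le36\cdot2^{10}\gamma^*/\eta^2$, and also $\mathbb E\,c(P)=\gamma^*$. By Markov's inequality, each of the conditions

$$
kD'\le C_1\gamma^*/\eta^4,\qquad c(P)\le\eta/32
$$

fails with probability at most $\eta^2/32$. So both hold together with $\mathcal E$ with probability at least $\eta^2/16$. In that case $g(P)\ge-c(P)>-\eta/2$, which forces $g(P)>0$. If $z_v=-x^*_v$, then (3) gives $g(P_v)\le-\eta/16$. Hence $c(P_v)\ge\eta/16$, and $v$ is counted in $D'$. This proves (ii).

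In either case, a round chooses suitable $P,u,u'$ and lists $\chi$ with probability at least $\eta^2/32$. Some round does so with probability at least $0.99$, and the estimates fail with probability at most $0.01$. □

We next treat instances of small value.

**Lemma 3** *Suppose that the instance is $\delta$-dense and $\gamma^*\le\gamma_0$. With probability at least $0.96$, some output of Algorithm B differs from $x^*$ in at most $64\gamma^*/(p\delta^2)$ variables.*

**Proof:** Let $U=\{v:\mathbb E[c(S)\mid v\in S]>\delta/4\}$. By the Cauchy–Schwarz inequality,

$$
\frac\delta4\,p|U|\le\mathbb E\big[c(S)\,|S\cap U|\big]\le\gamma^*p|U|+\sqrt{\gamma^*p|U|}.
$$

As $\gamma^*\le\delta/8$, this gives $p|U|\le64\gamma^*/\delta^2\le\delta/24$. For $v\notin U$, density gives

$$
x^*_vH_v(x^*)=\mathbb E[w(S)-2c(S)\mid v\in S]\ge\delta/2.\tag{4}
$$

It suffices to find an output that agrees with $x^*$ outside $U$.

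Both parts of Lemma 2 apply with $\eta=\delta/2$. They give a vector $z$ with at most $C_1\ln(2/\delta)/p$ zeros and at most $16C_1\gamma_0/(p\delta^4)\le\delta/(24p)$ wrong signs. Consider this $z$ and the choice $\sigma_i=(x^*)^{R_i}$.

For $v\notin U$, the terms $x^*_v\sigma_if(R_i+v)$, read as zero when $v\in R_i$, are independent. By (4) and $p\le1/2$, each has mean at least $\delta/4$. So a zero of $z$ outside $U$ is filled in wrongly with probability at most $e^{-t\delta^2/32}$. By the choice of $t$ and Markov's inequality, with probability at least $0.99$ there are at most $\delta/(24p)$ such mistakes.

Counting the wrong signs of $z$, the set $U$ and these mistakes, $y$ differs from $x^*$ in at most $\delta/(8p)$ variables. Given $v\in S$, any other variable lies in $S$ with probability at most $p$. Hence $|H_v(y)-H_v(x^*)|\le\delta/4$ for every $v$. If the estimates in step 3 are accurate, (4) shows that every $v\notin U$ receives the value $x^*_v$. □

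The following lemma is the main step. It does not use density. Its error bound is proportional to $\kappa$ for $\kappa\le1$, which is what a multiplicative guarantee requires.

**Lemma 4** *Let $\lambda=\min\{h,\log_2k\}$. Algorithm C outputs $2^{O((1+\kappa\lambda^6)/\rho^2)}$ assignments in time $2^{O((1+\kappa\lambda^6)/\rho^2)}kn\log n$. If $z$ differs from $x^*$ in at most $s$ variables, then with probability at least $0.97$ some output has cost at most*

$$\gamma^*+C_2\,\rho\kappa(1+\kappa).$$

**Proof:** *Counting the guesses.* Since $2s\le2Lq$, there are at most $\binom{3L}L\le8^L$ choices of budgets, and $L\le2/\rho$. Summing $4^{100B-\text{weight}}$ over all coefficient vectors shows that the number of those with weight at most $100B$ is at most

$$
4^{100B}\prod_{\ell=1}^h(1+2\cdot4^{-\ell})^{2^\ell t_\ell}\le4^{100B}\exp\Big(2\sum_{\ell\ge1}2^{-\ell}t_\ell\Big)=2^{O(B+\rho^{-2})}.
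$$

Also $B=O(\kappa\lambda^6/\rho^2)$. Step 2, and step 4 for a single guess, take time $\rho^{-O(1)}kn\log n$. This proves the first assertion.

*The right guess.* Let $T$ be the set on which $x^*$ differs from $z$, and let $T_J=T\cap J$. Take

$$
b_J=q\lceil|T_J|/q\rceil,\qquad\text{so that}\qquad |T_J|\le b_J\le|T_J|+s/L.
$$

For any node $I$, let $b_I$ be the sum of the budgets of the leaves below it. At every depth, $\sum_Ib_I\le2s$.

We define the coefficients by visiting the nodes in preorder, from left to right, ignoring the weight limit for now. When we reach $I$, step 4 has already determined $X_J$ for all leaves $J$ to the left of $I$. Put

$$
Y_I=\bigcup_{J\text{ left of }I}X_J\ \cup\bigcup_{J\text{ right of }I}T_J,\qquad m_I(S)=(-1)^{|S\cap Y_I|}.
$$

The set $Y_I$ is disjoint from $I$. For the root, $Y_I=\emptyset$ and we put $a_I\equiv1$. For a node $I$ with parent $I^+$ and sibling $I'$, put

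$$
a_I(S)=\big(m_I(S)-m_{I^+}(S)\big)\,\mathbf 1_{S\cap I\ne\emptyset}.
$$

The coefficients are $a_{I,i}=a_I(R_{I,i})$. The following properties hold for every non-root node.

* **(a)** The value $a_I(S)$ depends only on $S\setminus I$. Indeed, $S$ meets $I$ exactly when $|S\setminus I|<k$.
* **(b)** The function $a_I$ is determined by step 1 and the random choices made at nodes visited before $I$. It is therefore independent of the sets $R_{I,i}$.
* **(c)** The set $Z_I=Y_I\setminus Y_{I^+}$ lies in $I'$ and has size at most $b_{I'}$. We have $a_I(S)=0$ unless $S$ meets both $Z_I$ and $I$.

*The right guess is enumerated.* Condition on step 1. By (b) and (c),

$$\Pr[a_{I,i}\ne0]\le\min\{pb_{I'},\ p^2b_{I'}|I|\}.$$

Over the nodes of depth $\ell$, the first expression sums to at most $2\kappa$. For the second, use $b_{I'}\le|T\cap I'|+s2^{-\ell}$. Variables are placed independently and none lies in both $I$ and $I'$, so $\mathbb E[b_{I'}|I|]\le2sn4^{-\ell}$. The expected sum of the second expression is thus at most $2\kappa k2^{-\ell}$. It follows that the expected weight is at most $B$, and the guess is enumerated with probability at least $0.99$.

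*Linearization.* For $v$ in a leaf $J$, define the ideal score

$$\phi(v)=\mathbb E\big[f(S)\,m_J(S)\,\mathbf 1_{v\in S}\big].$$

Every integer $j\ge0$ satisfies $|(-1)^j-1+2j|\le2j(j-1)$. Hence, for $Z\subseteq J$,

$$
\Big|F(Y_J\cup Z)-F(Y_J)+2\sum_{v\in Z}\phi(v)\Big|\le2p^2|Z|(|Z|-1).
$$

The differences $F(Y_J\cup T_J)-F(Y_J\cup X_J)$ telescope over the leaves to $F(T)-F(X)$. Let $d=\mathbf 1_X-\mathbf 1_T$. Each $T_J$ is an admissible choice in step 4, so $\langle\hat\phi,d\rangle\le0$. Therefore

$$
F(T)-F(X)\le2\langle\phi-\hat\phi,d\rangle+4p^2\sum_Jb_J(b_J-1).\tag{5}
$$

We have $b_J(b_J-1)\le|T_J|(|T_J|-1)+2|T_J|s/L+(s/L)^2$, and the right side has expectation at most $4(s/L)^2$. So the last term of (5) has expectation at most $16\kappa^2/L\le16\rho\kappa^2$.

*Splitting the error in the scores.* If $v\in S$ and $v$ lies in the leaf $J$, then $m_J(S)=\sum_{I\ni v}a_I(S)$. With (a), this gives

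$$\phi(v)=\sum_{I\ni v}\mathbb E_R\big[a_I(R)\psi_{I,R}(v)\big],$$

where $R$ is a uniform $k$-set. Define the sampling error at $I$ as

$$
E_I=\mathbb E_R[a_I(R)\psi_{I,R}]-\frac1{t_{\ell(I)}}\sum_ia_I(R_{I,i})\,\psi_{I,R_{I,i}}\ \in\mathbb R^I.
$$

It vanishes at the root. Since $\sum_{v\in I}|d_v|\le2b_I$, whenever the estimates of step 2 are accurate we have

$$
\langle\phi-\hat\phi,d\rangle\le\sum_I\big|\langle E_I,d|_I\rangle\big|+\frac{4\rho}{h+1}\sum_I\frac{b_I}{t_{\ell(I)}}\sum_i\pi_I(R_{I,i}).\tag{6}
$$

The budgets are determined by step 1, and $\mathbb E_R\,\pi_I(R)\le p$. So the last term of (6) has expectation at most $8\rho\kappa$.

*Bounding the sampling error.* Fix a node $I$ of depth $\ell\ge1$. Condition on step 1 and on the choices made at earlier nodes. Give $\mathbb R^I$ the norm

$$\|y\|^2=p\sum_vy_v^2+p^2\Big(\sum_vy_v\Big)^2,$$

and let $\|\cdot\|_*$ be its dual norm. Both norms come from inner products.

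For a $k$-set $R$ with $|R\cap I|=j$, write $\pi=\pi_I(R)$ and $\pi'=j(j-1)/(|I|(|I|-1))$, with $\pi'=0$ if $j<2$. Given $S\setminus I=R\setminus I$, the set $S\cap I$ is a uniform $j$-subset of $I$. Since $|f|\le1$,

$$
\langle\psi_{I,R},y\rangle^2\le\mathbb E\Big[\Big(\sum_{v\in S\cap I}y_v\Big)^2\ \Big|\ S\setminus I=R\setminus I\Big]=(\pi-\pi')\sum_vy_v^2+\pi'\Big(\sum_vy_v\Big)^2 .
$$

Thus $\|\psi_{I,R}\|_*^2\le\pi/p+\pi'/p^2$. For $u\notin I$ we have $\mathbb E_R[\mathbf 1_{u\in R}\,\pi]\le p^2$ and $\mathbb E_R[\mathbf 1_{u\in R}\,\pi']\le p^3$. By (c), $a_I(R)^2\le4|R\cap Z_I|$. Consequently,

$$\mathbb E_R\|a_I(R)\psi_{I,R}\|_*^2\le8pb_{I'}.$$

By (b), $E_I$ is an average of $t_\ell$ independent centered vectors, so $\mathbb E\|E_I\|_*^2\le8pb_{I'}/t_\ell$.

The vector $d|_I$ depends on the samples, but it always satisfies

$$\|d|_I\|^2\le2pb_I+p^2b_I^2\le2pb_I(1+\kappa).$$

Conditionally on step 1, we obtain

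$$
\mathbb E\big|\langle E_I,d|_I\rangle\big|\le4p\sqrt{b_Ib_{I'}(1+\kappa)/t_\ell}\le2p(b_I+b_{I'})\sqrt{1+\kappa}\ \rho/\ell^2 .
$$

The sum over all nodes is at most $8\rho\kappa\sqrt{1+\kappa}\sum_\ell\ell^{-2}\le16\rho\kappa\sqrt{1+\kappa}$.

*Conclusion.* By (5) and (6), whenever the estimates are accurate, $F(T)-F(X)$ is bounded by a nonnegative random variable whose expectation is at most

$$
32\rho\kappa\sqrt{1+\kappa}+16\rho\kappa+16\rho\kappa^2\le48\rho\kappa(1+\kappa).
$$

With probability at least $0.97$, the estimates are accurate, the right guess is enumerated, and this random variable is at most $4800\rho\kappa(1+\kappa)$. Finally, $\gamma(X)-\gamma^*=(F(T)-F(X))/2$. □

**Lemma 5** *Suppose that the least cost in a list $\mathcal L$ is $\mu>0$. With probability at least $0.99$, a race on $\mathcal L$ stops within $\lceil2Q/\mu\rceil$ draws and returns a member of cost at most $(1+\varepsilon')\mu$.*

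**Proof:** Each count is a sum of independent Bernoulli variables. After $\lfloor Q/((1+\varepsilon'/3)\mu)\rfloor$ draws, the count of a best member has mean at most $Q/(1+\varepsilon'/3)$. At the same time, the count of any member of cost above $(1+\varepsilon')\mu$ has mean at least $(1+\varepsilon'/2)Q-2\ge(1+\varepsilon'/3)Q$. After $\lceil2Q/\mu\rceil$ draws, every count has mean at least $2Q$.

By Chernoff bounds, the following holds except with probability $2|\mathcal L|e^{-\Omega(\varepsilon^2Q)}\le0.01$. At the first of these times, all the expensive members have reached $Q$ and the best member has not. At the second, all members have reached $Q$. □

It remains to combine the lemmas.

**Theorem 1** *Let $0<\varepsilon,\delta\le1$ and $2\le k\le n/2$. Given query access to a $\delta$-dense instance of MIN-E$k$-LIN2, with probability at least $9/10$ the scheme stops within time (1) and outputs an assignment violating at most $(1+\varepsilon)\,\mathrm{opt}$ equations. It always stops within the time obtained from (1) by replacing $\mathrm{opt}$ with $0$.*

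**Proof:** We first show that, with probability at least $0.93$, the list $\mathcal L_1$ contains an assignment of cost at most $(1+\varepsilon')\gamma^*$.

* Suppose that $\gamma^*>\gamma_0$ and $F(x^*)<\eta_0$. For a uniformly random $x$ we have $\mathbb EF(x)=0$. So the nonnegative quantity $\gamma(x)-\gamma^*$ has mean below $\eta_0/2$. With probability at least $0.99$, it is at most $50\eta_0\le\varepsilon'\gamma^*$.
* Suppose that $\gamma^*>\gamma_0$ and $F(x^*)\ge\eta_0$. By Lemma 2(i), some $z$ in step 1 is within distance $\lfloor K/p\rfloor$ of $x^*$. (This is automatic if $K=k$.) Lemma 4 then gives cost at most $\gamma^*+\varepsilon'\gamma_0$.
* Suppose that $\gamma^*\le\gamma_0$. Take the assignment $z\in\mathcal L_0$ given by Lemma 3. If $z=x^*$ we are done. Otherwise, let $s$ be the least power of two that is at least the distance from $z$ to $x^*$. Then $\kappa=ps\le128\gamma^*/\delta^2\le1$, so step 2 tries this $s$. Lemma 4 gives cost at most $\gamma^*+2\kappa\varepsilon'\delta^2/256\le(1+\varepsilon')\gamma^*$.

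If $\gamma^*\ge p\gamma_0$, Lemma 5 applies within the number of draws allowed in step 3, and $\gamma(x')\le(1+\varepsilon')^2\gamma^*$. If $\gamma^*<p\gamma_0$, the distance in Lemma 3 is less than $1$, so $x^*\in\mathcal L_0$. In both cases step 4 outputs an assignment of cost at most $(1+\varepsilon')^3\gamma^*\le(1+\varepsilon)\gamma^*$. (If one of its candidates has cost zero, the race does not stop and the exact computation finds that candidate.) The total failure probability is at most $0.09$.

We turn to the running time. In step 1, both $K$ and $\lambda$ are $O(\Lambda)$, and $1/\rho=O(\Lambda^2\varepsilon^{-1}\delta^{-5})$. The exponent in Lemma 4 is therefore $O(\Lambda^{11}\varepsilon^{-2}\delta^{-10})$. In step 2 it is $O(\Lambda^6\varepsilon^{-2}\delta^{-4})$, and there are $2^{O(\delta^{-3})}\log n$ calls. Step 3 takes time $O(k|\mathcal L_1|Q/(p\gamma_0))=O(n|\mathcal L_1|Q/\gamma_0)$. All this, together with Algorithms A and B, is within the first term of (1).

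Step 4 has $2^{O(\delta^{-3})}$ candidates and always examines $O(N)$ sets. On the event of Lemma 5, when $\mathrm{opt}>0$, it examines $O(\min\{N,\,QN/\mathrm{opt}\})$ sets, where $Q=O(\varepsilon^{-2}\delta^{-3})$. This gives the second term of (1). □

## 5 No extension to GF(4)

For fixed $k$, the scheme of [KS09] works over every fixed finite field. We show that this is no longer possible for unbounded $k$. The reduction uses the birthday paradox, as does the reduction to free games in [AIM14].

The randomized Exponential Time Hypothesis states that, for some constant $\beta>0$, no bounded-error algorithm solves 3SAT on $n$ variables in time $O(2^{\beta n})$. We use a standard consequence of it, which follows from sparsification [IPZ01], quasilinear PCPs [D07] and the linear-size reductions of [PY91]. There are constants $\Delta$ and $\xi>0$ such that no randomized algorithm running in time $2^{O(n^{0.9})}$ finds a cut within a factor $1-\xi$ of the maximum in all $n$-vertex graphs with degrees between $1$ and $\Delta$.

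**Theorem 2** *Assume the randomized Exponential Time Hypothesis. For some $\varepsilon>0$, no randomized polynomial time algorithm finds $(1+\varepsilon)$-approximate solutions of the Nearest Codeword problem over GF(4), even when every equation has exactly $k=\Theta(\sqrt n)$ nonzero coefficients and every $k$-set of variables carries two or four equations.*

**Proof:** Let $G=(V,E)$ be a graph as above, with $n$ large. Put $\alpha=\min\{\xi/2,1/5\}$. Choose an odd $k$ between $\theta\sqrt n/2$ and $\theta\sqrt n$, where the constant $\theta>0$ is small enough that

$$\tbinom k2/n\le\alpha\qquad\text{and}\qquad2\Delta p+|E|p^2\le\alpha.$$

Write $\mathrm{GF}(4)=\{0,1,\omega,1+\omega\}$. For every $k$-set $S$, take the two equations

$$\sum_{v\in S}x_v=0,\qquad\sum_{v\in S}x_v=1 .$$

If $S$ spans exactly one edge $e$ of $G$, take also the two equations

$$\sum_{v\in e}x_v+\omega\sum_{v\in S\setminus e}x_v=1,\qquad\sum_{v\in e}x_v+\omega\sum_{v\in S\setminus e}x_v=1+\omega .$$

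The instance has size $2^{O(\sqrt n\log n)}$.

Write an assignment as $x=y+\omega y'$ with $y,y'\in\{0,1\}^V$. We claim that $y$ satisfies at least as many equations as $x$. Let $W=\{v:y'_v=1\}$ and $\mu=\min\{1,p|W|\}$.

Passing from $x$ to $y$ gains one equation of the first kind for each $S$ with $|S\cap W|$ odd. Since $k$ is odd, $k$ independent uniform vertices hit $W$ an odd number of times with probability

$$\tfrac12\big(1-(1-2|W|/n)^k\big)\ge0.4\mu .$$

They both hit $W$ and contain a repetition with probability at most $\alpha\mu$, because a repetition has probability at most $\alpha$ even after one of the vertices is fixed. So the gain is at least $(0.4-\alpha)\mu N$.

On each $S$, at most one equation of the second kind is lost, and only if $S$ meets $W$ and spans an edge. A random $S$ spans an edge with probability at most $\alpha$, also when conditioned on containing a given vertex. So the loss is at most $\alpha\mu N$. As $\alpha\le1/5$, the claim follows.

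A binary assignment $y$ satisfies exactly $N(1+\sum_{e\text{ cut by }y}q_e)$ equations, where $q_e$ is the probability that $e$ is the only edge spanned by $S$. With $q=k(k-1)/(n(n-1))$, we have $(1-\alpha)q\le q_e\le q$.

Let $M$ be the size of a maximum cut. Then $M\ge n/4$, so $qM\ge\theta^2/32$. Since $\mathrm{opt}\le4N$, a $(1+\varepsilon)$-approximate solution yields a cut whose size $M'$ satisfies

$$qM'\ge(1-\alpha)qM-4\varepsilon .$$

For $\varepsilon=\alpha\theta^2/128$, this gives $M'\ge(1-2\alpha)M\ge(1-\xi)M$. A polynomial time algorithm would find such a cut in time $2^{O(\sqrt n\log n)}$, a contradiction. □

The reduction relies on the subfield GF(2). We leave open whether Theorem 1 has an analogue over fixed fields of odd prime order.

## References

[AIM14] S. Aaronson, R. Impagliazzo and D. Moshkovitz, *AM with Multiple Merlins*, Proc. 29th IEEE Conference on Computational Complexity, 2014; arXiv:1401.6848.

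[BFK02] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Approximability of Dense Instances of Nearest Codeword Problem*, Proc. 8th SWAT, 2002.

[BFK03] C. Bazgan, W. Fernandez de la Vega and M. Karpinski, *Polynomial Time Approximation Schemes for Dense Instances of Minimum Constraint Satisfaction*, Random Structures and Algorithms 23 (2003), 73–91.

[DKLR00] P. Dagum, R. Karp, M. Luby and S. Ross, *An Optimal Algorithm for Monte Carlo Estimation*, SIAM Journal on Computing 29 (2000), 1484–1496.

[D07] I. Dinur, *The PCP Theorem by Gap Amplification*, Journal of the ACM 54 (2007), Article 12.

[GGR98] O. Goldreich, S. Goldwasser and D. Ron, *Property Testing and Its Connection to Learning and Approximation*, Journal of the ACM 45 (1998), 653–750.

[GL89] O. Goldreich and L. Levin, *A Hard-Core Predicate for All One-Way Functions*, Proc. 21st ACM STOC, 1989, 25–32.

[H63] W. Hoeffding, *Probability Inequalities for Sums of Bounded Random Variables*, Journal of the American Statistical Association 58 (1963), 13–30.

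[IJKW10] R. Impagliazzo, R. Jaiswal, V. Kabanets and A. Wigderson, *Uniform Direct Product Theorems: Simplified, Optimized, and Derandomized*, SIAM Journal on Computing 39 (2010), 1637–1665.

[IPZ01] R. Impagliazzo, R. Paturi and F. Zane, *Which Problems Have Strongly Exponential Complexity?*, Journal of Computer and System Sciences 63 (2001), 512–530.

[KS09] M. Karpinski and W. Schudy, *Linear Time Approximation Schemes for the Gale-Berlekamp Game and Related Minimization Problems*, Proc. 41st ACM STOC, 2009; arXiv:0811.3244.

[KM93] E. Kushilevitz and Y. Mansour, *Learning Decision Trees Using the Fourier Spectrum*, SIAM Journal on Computing 22 (1993), 1331–1348.

[PY91] C. Papadimitriou and M. Yannakakis, *Optimization, Approximation, and Complexity Classes*, Journal of Computer and System Sciences 43 (1991), 425–440.

[Y14] G. Yaroslavtsev, *Going for Speed: Sublinear Algorithms for Dense r-CSPs*, arXiv:1407.7887, 2014.
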